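# Sending More Coordinates Can Make Partial Message Exchange Exponentially Slower

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) can save bandwidth by partial message exchange (PME): nodes send random coordinates, and each coordinate is averaged over the neighbors that supplied it. The PaME algorithm lets every node choose its message size, and its analysis proposes to reduce unequal sizes to the smallest one. We show that this reduction fails, and we determine how much inequality PME tolerates. On a four-neighbor ring with $m$ nodes, the consensus time is $O(m^2)$ for a common transmission rate. It is $e^{\Theta(\sqrt m)}$ when any two distinct rates are assigned at random, and $e^{\Theta(m)}$ for the worst assignment. On regular graphs of fixed degree and spectral gap $g$, with full participation, a rate spread $\Delta$ is harmless up to order $g^{1/4}$. Beyond that order, the worst consensus time is $g^{-1}(m\sqrt g)^{\Theta(\Delta^2/\sqrt g)}$. Among averaging rules whose weights depend on the number of received values, only geometric weights avoid exponential slowdown. No stable penalty schedule repairs the ring examples, even for quadratic losses and exact gradients.

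## I. Introduction

Devices in a DFL network seldom have the same bandwidth. The PaME algorithm of Sha, Zhou, Wang, Kong, and Li [1] accommodates this by letting node $j$ transmit $s_j$ random coordinates of its $n$-dimensional model. A receiver divides each coordinate sum by the number of values that arrived. For equal $s_j$, this normalization is conditionally unbiased [1, Theorem 1].

The convergence analysis in [1] takes all $s_j$ equal. Its Setup 1 states that no generality is lost, because one may work with $\min_j s_j$. This is plausible, since extra coordinates are extra information. Moreover, a node sends equally much to all its neighbors, so no direction appears to be favored.

Normalization nevertheless creates a direction. The relative weight of two neighbors depends on how much a third neighbor sends. This effect is of second order in the difference of the rates, but it multiplies along paths. We determine its worst-case size on regular graphs and its typical size on a ring lattice.

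### A. Related Work

*1) Averaging with missing values:* Fagnani and Zampieri [2] study packet loss with a common loss probability, compensated either by renormalizing or by substituting the receiver's own value. Substitution is used for DFL in [3], and its one-step bias on unequal links is computed in [4]. The walk that moves to a uniformly chosen available neighbor is studied in [5]. On a regular graph with one availability probability, it is a delayed simple random walk.

*2) Slow consensus:* Exponential lower bounds for equal-neighbor averaging on undirected networks are known for specially designed sequences of graphs. See Avin, Koucký, and Lotker [6], and Olshevsky and Tsitsiklis [7], who credit the consensus result to Cao, Spielman, and Morse. Here the graph is fixed, regular, and of bounded degree. The rounds are i.i.d., and the rates may be random and arbitrarily close.

*3) Perturbed random walks:* Olesker-Taylor, Sauerwald, and Sylvester [8] consider reversible walks whose adjacent edge weights have ratio at most $1+\theta$. They prove that the gap is at least $10^{-8}d^{-16/g}$ in degree $d$ when $\theta\le g/32$. They obtain slow walks by weighting edges according to their distance from two centers. We borrow that shape of weighting, but must generate it from message sizes alone. The scale $e^{\sqrt m}$ is that of Sinai's walk [9] and its extension to strips [10]. The issue here is to prove that the potential generated by PME does not telescope.

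**Table I.** Time scales for averaging and the associated walks.

| Refs. | Network | Irregularity | Time scale |
|---|---|---|---|
| [5] | fixed, regular | one loss probability | that of the simple walk |
| [6], [7] | designed graph sequence | changing degrees | $e^{\Omega(m)}$ |
| Theorem 2 | fixed, regular | rates with $\Delta\lesssim g^{1/4}$ | $O(1/g)$ |
| Theorems 2, 3 | fixed, regular | worst rates with $\Delta\gg g^{1/4}$ | $g^{-1}(m\sqrt g)^{\Theta(\Delta^2/\sqrt g)}$ |
| Theorem 4 | ring lattice | two rates, assigned at random | $e^{\Theta(\sqrt m)}$ |

### B. Contributions

*a) Matching bounds:* One explicit number $\theta$, of order $\Delta^2$ for PME with full participation, controls the effect of unequal rates. We bound the consensus time and the imbalance of the client weights from both sides, with exponents that agree up to constant factors.

*b) A dichotomy for averaging rules:* For every pair of distinct rates, a count-based rule has worst-case consensus time $O(m^2)$ if its weights are geometric, and $e^{\Theta(m)}$ otherwise.

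*c) Slowdown without an adversary:* Independent random rates on a standard ring lattice already give consensus time $e^{\Theta(\sqrt m)}$.

*d) A lower bound for learning:* In the ring examples, some node is almost unaffected by half of the data for superpolynomially many iterations. This holds for all smooth convex losses and all stable step-size schedules.

### C. Organization

Section II describes the model, and Section III isolates the effect of normalization. Section IV gives the matching bounds. Section V treats rings, grids, and learning, and Section VI concludes. The proofs are in the Supplemental Material.

## II. Preliminaries

### A. Notation

The network is a simple connected $d$-regular graph on $m$ nodes, with $d\ge3$ and neighbor sets $N_i$. Let $\mathbf B$ be its adjacency matrix divided by $d$, and let $\zeta:=\max\{|\lambda_2(\mathbf B)|,|\lambda_m(\mathbf B)|\}$. The disagreement of $\mathbf x\in\mathbb R^m$ is
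$$D(\mathbf x):=\min_z\sum_i(x_i-z)^2.$$

Node $j$ has transmission rate $p_j:=s_j/n\in[p,q]$, where $0<p\le q\le1$, and $\Delta:=q-p$. A node is *slow* if its rate is $p$ and *fast* if its rate is $q$.

### B. Decentralized Federated Learning

The goal is to minimize $\sum_i f_i(\mathbf w)$. In a communication round, node $i$ selects $t$ neighbors uniformly, where $2\le t\le d$. Each selected neighbor $j$ sends a uniformly random set of $s_j$ coordinates. These sets are independent across senders and independent of the selections, and different rounds are independent. A sender may use one set for all receivers or a fresh set for each.

Fix a coordinate, with values $\mathbf x^k\in\mathbb R^m$, and let $S_i^k$ be the set of neighbors from which $i$ receives it. A *count-based rule* is
$$x_i^{k+1}=x_i^k+a_{|S_i^k|}\sum_{j\in S_i^k}(x_j^k-x_i^k),\qquad 0<a_r\le 1/r\quad(1\le r\le t),\tag{1}$$
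with no change if $S_i^k$ is empty. PME is the rule $a_r=1/r$. Averaging together with one's own value is $a_r=1/(r+1)$. Substituting one's own value for missing ones gives constant $a_r$.

The *consensus time* $\tau$ is defined by the mean-square convergence factor of (1):
$$1-\frac1\tau:=\sup_{\mathbf x^0}\ \limsup_{k\to\infty}\ \big(\mathbb E D(\mathbf x^k)\big)^{1/k}.$$

PaME with exact gradients starts at $\mathbf w_i^0=0$ and iterates
$$\mathbf w_i^{k+1}=\overline{\mathbf v}_i^k-\eta_i^k\nabla f_i(\overline{\mathbf v}_i^k).\tag{2}$$
At multiples of a common period $k_0$, the vector $\overline{\mathbf v}_i^k$ results from applying (1) to every coordinate. At other times it equals $\mathbf w_i^k$. In [1], $\eta_i^k=1/(t\sigma_i^k)$ with geometrically increasing penalties $\sigma_i^k$.

## III. Partial Message Exchange with Unequal Rates

### A. The Mean Mixing Matrix

Write (1) as $\mathbf x^{k+1}=\mathbf A^k\mathbf x^k$, and let $\mathbf P:=\mathbb E\mathbf A^k$. Its stationary distribution $\boldsymbol\pi$ gives the expected weights of the clients in the consensus value.

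Take $d-1$ independent Bernoulli variables with means $z_1,\dots,z_{d-1}$. Let $R$ be the sum of a uniformly chosen $t-1$ of them, and put $F(z_1,\dots,z_{d-1}):=(t/d)\,\mathbb E a_{1+R}$. Conditioning on $j\in S_i^k$ gives
$$P_{ij}=p_j\,F(p_l:l\in N_i\setminus\{j\}),\qquad j\in N_i.\tag{3}$$
The function $F$ is positive, symmetric, and affine in each variable.

Let $F_h$ be its value when $h$ arguments equal $q$ and the others equal $p$. At a node with $h$ fast and $d-h$ slow neighbors, the weight of a fast neighbor divided by that of a slow one is
$$\rho_h=\frac{qF_{h-1}}{pF_h},\qquad 1\le h\le d-1.$$
The *defect* measures how much this ratio depends on the other neighbors:
$$\theta:=\max_{1\le h\le d-2}\left|\ln\frac{\rho_h}{\rho_{h+1}}\right|=\max_{1\le h\le d-2}\left|\ln\frac{F_{h-1}F_{h+1}}{F_h^2}\right|.$$

### B. Rules with Zero Defect

Call a rule *geometric* if all $a_r$ are equal, or if $t=d$ and $a_r=a_1\beta^{r-1}$ for some $\beta>0$.

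**Theorem 1.** *The following hold, with constants $c,C>0$ depending only on $d$, $t$, and the rule.*

1. *A geometric rule has $\theta=0$ for all $p<q$. Every other rule has $\theta>0$ for all $p<q$.*
2. *Every rule has $\theta\le C\Delta^2$. For a non-geometric rule and all but finitely many $p\in(0,1)$, the ratio $\theta/\Delta^2$ has a positive limit as $q\downarrow p$.*
3. *PME is not geometric. For $t\in\{2,d\}$, it satisfies $\theta\ge c\Delta^2$ for all $p<q$.*

For an example, take PME with $d=t=3$, $p=1/2$, and $q=1$. By (3), the mean weights are as follows.

| Neighbors | Weights | Fast-to-slow ratio |
|---|---|---|
| fast, slow, slow | $7/12,\ 5/24,\ 5/24$ | $\rho_1=14/5$ |
| fast, fast, slow | $5/12,\ 5/12,\ 1/6$ | $\rho_2=5/2$ |

Label a path periodically by slow, slow, fast, fast. Every interior node then has one fast and one slow neighbor on the path. Make its third neighbor slow if the fast one lies ahead, and fast otherwise. The forward-to-backward ratios multiply to $(28/25)^2$ over four hops, and to about $290$ over a hundred hops. With $p=0.1$ and $q=1$, the latter factor exceeds $3\times10^5$.

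## IV. Theoretical Analysis

### A. Assumptions and Setup

**Assumption 1.** The graph satisfies $\zeta\le1-g$ for some $g>0$.

This is the network assumption of [1]. There the matrix with entries $1/|N_i|$ is required to be doubly stochastic. That forces all neighbors of a node of maximum degree to have maximum degree, so the graph is regular.

**Setup 1.** Fix $d$, $t$, the rule, and a number $p_0>0$ with $p\ge p_0$. The symbols $c,C$ denote positive constants that depend only on these and may change from line to line. In particular, they do not depend on $m$, $g$, or $\Delta$.

### B. Upper Bounds

**Theorem 2.** *Under Assumption 1 and Setup 1, the following hold for every assignment of rates in $[p,q]$.*

1. *If $\theta\le c\sqrt g$, then $\mathbb E D(\mathbf x^k)\le C(1-cg)^kD(\mathbf x^0)$ for all $k$. Hence $\tau\le C/g$.*
2. *For every $\theta$,*
$$\frac{\pi_{\max}}{\pi_{\min}}\le C(2+m\sqrt g)^{C\theta/\sqrt g},\qquad \tau\le\frac Cg(2+m\sqrt g)^{C\theta/\sqrt g}.$$

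The matrix $\mathbf P$ need not be reversible. Equal rates are the special case $p=q$, in which $\theta=0$.

### C. Matching Lower Bounds

**Theorem 3.** *Under Setup 1, suppose that $\theta\ge C\sqrt g$ and $M\sqrt g\ge C$. There are a $d$-regular graph with at most $M$ nodes satisfying Assumption 1, and rates in $\{p,q\}$, such that*
$$\frac{\pi_{\max}}{\pi_{\min}}\ge c(M\sqrt g)^{c\theta/\sqrt g},\qquad \tau\ge\frac1{2(1-\lambda)}\ge\frac cg(M\sqrt g)^{c\theta/\sqrt g},$$
*where $\lambda\in(0,1)$ is an eigenvalue of $\mathbf P$.*

For PME with $t\in\{2,d\}$, Theorems 1–3 place the tolerance at $\Delta\asymp g^{1/4}$. Below it, the consensus time is bounded independently of the number of nodes. Above it, the time can grow as a power of the number of nodes even at a fixed spectral gap.

**Corollary 1.** *Fix $p<q$. Over connected non-bipartite $d$-regular graphs with at most $M$ nodes and rates in $[p,q]$, the worst consensus time is $O(M^2)$ for a geometric rule and $e^{\Theta(M)}$ for every other rule.*

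With $d=t=3$, for instance, the weights $(1,\frac12,\frac13)$ are exponentially slow in the worst case, while $(1,\frac12,\frac14)$ never are.

**Remark 1.** The rate claimed in [1] is $O(\gamma^{-k})$, where $\gamma$ is the growth factor of the penalties. On the network of Theorem 3, let $\mathbf y$ be an eigenvector for $\lambda$, let $\mathbf e$ be a unit vector, and take $f_i(\mathbf w)=\frac12\|\mathbf w-y_i\mathbf e\|^2$. With common summable steps $\eta^k\in(0,1)$, we have $\mathbb E\mathbf w_i^k=z_ky_i\mathbf e$, where $z_1=\eta^0$ and $z_{k+1}\ge(1-\eta^k)\lambda z_k$. The mean-square disagreement is therefore $\Omega(\lambda^{2k})$. Such a rate thus requires $\gamma\le\lambda^{-2}$, which can be as small as $1+e^{-\Omega(M)}$.

**Remark 2.** We do not use the convergence theorems of [1], even for equal rates. They assume
$$(1-p)^{t_i}(1+\zeta)^2+2p\sum_{j\in N_i}\nu_j<(\gamma^{-k_0/2}-\zeta)^2$$
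for all $i$, with $t_j=\lfloor\nu_jd\rfloor$ and $1<\gamma<\zeta^{-2/k_0}$. At a node with smallest $t_i$, the left side is at least $(1-p)^{t_i}+2pt_i\ge1$, while the right side is below $1$. As printed, the condition cannot be met.

## V. Standard Networks

### A. Rings and Grids

The *ring lattice* has nodes $\mathbb Z_m$ and neighbor sets $N_i=\{i\pm1,i\pm2\}$. With a common rate, $\tau=O(m^2)$ by Theorem 2.

Call a set $U$ a *trap of depth $\Lambda$ with center $u\in U$* if the Markov chain $\mathbf P$, started at $u$, leaves $U$ within $T$ steps with probability at most $Te^{-\Lambda}$, for every $T$.

**Theorem 4.** *Consider PME with $t=d=4$ and any fixed $0<p<q\le1$.*

1. *On the ring lattice, let each node independently be fast with a fixed probability in $(0,1)$, and slow otherwise. For each $\varepsilon>0$ there are $c,C>0$ such that, for all large $m$, with probability at least $1-\varepsilon$ there are two disjoint traps of depth $c\sqrt m$, and*
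$$e^{c\sqrt m}\le\tau\le e^{C\sqrt m}.$$
2. *For all large $m$, some assignment of the two rates on the ring lattice gives two disjoint traps of depth $cm$, and $\tau\ge e^{cm}$.*
3. *On the square toroidal grid with large odd side $\sqrt m$, some assignment gives two disjoint traps of depth $c\sqrt m$, and $\tau\ge e^{c\sqrt m}$.*

*Here the constants may depend on $p$, $q$, and the probability of being fast.*

### B. Consequences for Learning

**Theorem 5.** *Let $U$ be a trap of depth $\Lambda$ with center $u$. Let $(f_i)$ and $(\tilde f_i)$ be convex losses with $\alpha$-Lipschitz gradients. Suppose that $f_i=\tilde f_i$ for $i\in U$, and that $\|\nabla f_i-\nabla\tilde f_i\|\le\alpha$ everywhere for all $i$. Run (2) on both families, with the same random choices and any deterministic steps $\eta_i^k\in[0,2/\alpha]$. Then*
$$\mathbb E\|\mathbf w_u^T-\tilde{\mathbf w}_u^T\|^2\le4T^3e^{-\Lambda}.$$
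*If $|U|\le m/2$, there are losses $f_i(\mathbf w)=\frac12\|\mathbf w-\mathbf b_i\|^2$ with $\|\mathbf b_i\|\le1$, whose sum has minimizer $\mathbf w^*$, such that every schedule in $[0,2]$ gives*
$$\mathbb E\|\mathbf w_u^T-\mathbf w^*\|\ge\tfrac14\qquad\text{for all }T\le\tfrac14e^{\Lambda/3}.$$

One of two disjoint traps has at most $m/2$ nodes. On the ring lattice, PaME therefore needs $e^{\Omega(\sqrt m)}$ iterations for typical rates, and $e^{\Omega(m)}$ for the worst rates, to reach constant accuracy at every node. Tuning the penalties separately at each node does not change this.

## VI. Conclusion

Equal message sizes are a substantive hypothesis for PME. With full participation, the hypothesis can be relaxed to a rate spread of order $g^{1/4}$ and no further. Geometric weights remove the restriction, and they are the only count-based weights that do so. Our bounds are sharp up to constants at fixed degree and with rates bounded away from zero. We have not determined the dependence on those two parameters, and the constants in the exponents can be small.

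---

# Supplemental Material

## I. Proof of the Theorem in Section III

**Proof of Theorem 1.** 1) Put $\varphi(z):=F(z,\dots,z)$, which is positive on $[0,1]$. The definition of $F$ and its affinity in each variable give
$$\varphi(z)=\frac td\sum_{r=0}^{t-1}a_{r+1}\binom{t-1}{r}z^r(1-z)^{t-1-r},$$
$$\varphi(p+z\Delta)=\sum_{h=0}^{d-1}F_h\binom{d-1}{h}z^h(1-z)^{d-1-h}.$$
The coefficients in these Bernstein expansions are unique.

Now $\theta=0$ means that $(F_h)$ is a geometric sequence. By the second expansion, this holds exactly when $\varphi^{1/(d-1)}$ is affine on $[0,1]$. That condition does not involve $p$ or $q$. If $t=d$, it says that $(a_r)$ is a geometric sequence, by the first expansion. If $t<d$, then $\deg\varphi<d-1$, so it says that $\varphi$ is constant, that is, all $a_r$ are equal.

2) Since $F$ is affine in each of its first two variables,
$$F_{h-1}F_{h+1}-F_h^2=\Delta^2\big(F\,\partial_1\partial_2F-\partial_1F\,\partial_2F\big).\tag{S1}$$
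The right side is evaluated at $z_1=z_2=p$, with $h-1$ other arguments equal to $q$ and the rest equal to $p$. As $c\le F\le1$, we get $\theta\le C\Delta^2$.

As $q\downarrow p$, the bracket tends to the value at $p$ of the polynomial
$$\frac{\varphi\varphi''}{(d-1)(d-2)}-\frac{(\varphi')^2}{(d-1)^2}.$$
This polynomial vanishes identically only if $(\varphi^{1/(d-1)})''=0$, that is, only for a geometric rule.

3) The sequence $1/r$ is not constant, and $1,\frac12,\frac13$ is not geometric. For $t=2$ we have $\partial_1\partial_2F=0$ and $\partial_1F=\partial_2F=-1/(d(d-1))$, so (S1) gives the bound.

For $t=d$, the identity $1/(1+R)=\int_0^1(1-u)^R\,du$ gives
$$F_h=\int_0^1(1-qu)^h(1-pu)^{d-1-h}\,du.\tag{S2}$$
Put $\omega_h(u):=(1-qu)^{h-1}(1-pu)^{d-2-h}$. Symmetrizing the double integral yields
$$F_{h-1}F_{h+1}-F_h^2=\frac{\Delta^2}2\int_0^1\!\!\int_0^1(u-v)^2\,\omega_h(u)\,\omega_h(v)\,du\,dv.\tag{S3}$$
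Since $\omega_h(u)\ge(1-u)^{d-3}$, this is at least $c\Delta^2$. ∎

## II. Proofs of the Theorems in Section IV

### A. Some Facts

We have $c\le P_{ij}\le1$ on edges and $\theta\le C$. Since $\pi_j\ge\pi_iP_{ij}$, the stationary weights of adjacent nodes are within a constant factor.

By Jensen's inequality, $\mathbb ED(\mathbf x^k)\ge D(\mathbf P^k\mathbf x^0)$. Applying this to the real and imaginary parts of an eigenvector gives $1-1/\tau\ge|\lambda|^2$. Hence
$$\tau\ge\frac1{2(1-|\lambda|)}\qquad\text{for every eigenvalue }\lambda\ne1\text{ of }\mathbf P.\tag{S4}$$

For a function $f$ on the nodes, $|\nabla f|$ denotes its absolute difference across an edge. Sums of such terms run over all edges. Assumption 1 gives $\sum|\nabla f|^2\ge gD(f)$.

### B. Key Lemmas

**Lemma 1.** *There are $\mu_i\in[c,C]$ and symmetric edge weights $c_{ij}\in[c,C]$ such that*
$$|\mu_iP_{ij}-c_{ij}|\le C\theta\quad(j\in N_i),\qquad\sum_{j\in N_i}(\mu_iP_{ij}-c_{ij})=0.$$

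*Proof.* Let $\beta:=F_1/F_0$. The second differences of $\ln F_h$ are at most $\theta$ in absolute value, so $F_h$ is within a factor $e^{d^2\theta}$ of $F_0\beta^h$.

Write $p_l=p+z_l\Delta$ with $z_l\in[0,1]$. Put $b_l:=1-z_l+z_l\beta$ and $y_l:=p_l/b_l$. Expand $F$ in (3) as a convex combination of its values on $\{p,q\}^{d-1}$. This shows that $P_{ij}/y_j$ is within a factor $e^{d^2\theta}$ of $F_0\prod_{l\in N_i}b_l$, which does not depend on $j$.

Set $c_{ij}:=y_iy_j$ and $\mu_i:=\sum_{j\in N_i}c_{ij}\big/\sum_{j\in N_i}P_{ij}$. The sum condition holds by definition, and $\mu_iP_{ij}/c_{ij}$ is within a factor $e^{2d^2\theta}$ of $1$. ∎

For positive weights $\mu$, define $V_\mu(\mathbf x):=\min_z\sum_i\mu_i(x_i-z)^2$. Also define
$$\mathcal E(\mathbf x):=\sum_i\sum_{j\in N_i}\big(x_j-(\mathbf B\mathbf x)_i\big)^2=d\big(\|\mathbf x\|^2-\|\mathbf B\mathbf x\|^2\big)\ge gD(\mathbf x).$$
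The next lemma uses the standard variance identity for averaging, as in [7].

**Lemma 2.** *For any positive weights $\mu$ and any $\mathbf x$ with $\sum_i\mu_ix_i=0$,*
$$\mathbb EV_\mu(\mathbf A\mathbf x)\le V_\mu(\mathbf x)+\sum_i\sum_{j\in N_i}\mu_iP_{ij}(x_j^2-x_i^2)-c\mu_{\min}\mathcal E(\mathbf x).\tag{S5}$$
*Consequently,*
$$\tau\le\frac Cg\cdot\frac{\pi_{\max}}{\pi_{\min}}.\tag{S6}$$

*Proof.* Each row of $\mathbf A$ is a probability vector, so
$$(\mathbf A\mathbf x)_i^2=\sum_jA_{ij}x_j^2-\frac12\sum_{j,l}A_{ij}A_{il}(x_j-x_l)^2.$$
Take distinct $j,l\in N_i$. Since $t\ge2$, with probability at least $c$ both are selected and both send the coordinate. Thus $\mathbb EA_{ij}A_{il}\ge c$. Multiply by $\mu_i$, sum over $i$, and use
$$\sum_{j,l\in N_i}(x_j-x_l)^2=2d\sum_{j\in N_i}\big(x_j-(\mathbf B\mathbf x)_i\big)^2$$
to obtain (S5).

The update commutes with adding a constant, so $\mathbf x$ can always be centered. For $\mu=\pi$, the double sum in (S5) vanishes. Since $V_\pi\le\pi_{\max}D$, each round contracts $\mathbb EV_\pi$ by the factor $1-cg\pi_{\min}/\pi_{\max}$. This gives (S6). ∎

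The next proof is a discrete form of the level-set iteration of De Giorgi and Stampacchia.

**Lemma 3.** $\ \ln(\pi_{\max}/\pi_{\min})\le C+C\theta g^{-1/2}\ln(2+m\sqrt g)$.

*Proof.* Take $\mu$ from Lemma 1 and put $\psi_i:=\ln(\pi_i/\mu_i)$, so that $|\nabla\psi|\le C$. For a level $s$, let $E_s$ be the set of adjacent pairs $(i,j)$ with $\psi_i>s\ge\psi_j$. The stationary flows across this cut balance:
$$\sum_{(i,j)\in E_s}\big(\mu_iP_{ij}e^{\psi_i-s}-\mu_jP_{ji}e^{\psi_j-s}\big)=0.$$
The exponents lie in $[-C,C]$. By Lemma 1, each summand is therefore at least $c(\psi_i-\psi_j)-C\theta$. Hence
$$\sum_{(i,j)\in E_s}(\psi_i-\psi_j)\le C\theta|E_s|.$$

Fix $z$, and let $f:=(\psi-z)_+$ and $N(z):=|\{i:\psi_i>z\}|$. An edge belongs to $E_s$ for a set of levels $s>z$ of length $|\nabla f|$, and $|\nabla f|\le|\nabla\psi|$. Integrating over $s>z$ gives $\sum|\nabla f|^2\le C\theta\sum|\nabla f|$. At most $dN(z)$ edges contribute, so the Cauchy–Schwarz inequality yields
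$$\sum|\nabla f|^2\le C\theta^2N(z).\tag{S7}$$
If $\theta=0$, then $\psi$ is constant and we are done. Assume $\theta>0$.

Let $z_0$ be a median of $\psi$. For $z\ge z_0$ we have $N(z)\le m/2$, and hence $\|f\|^2\le2D(f)$. For $y>0$ it follows that
$$y^2N(z+y)\le\|f\|^2\le C\theta^2N(z)/g.$$
Thus raising the level by $C\theta/\sqrt g$ at least halves $N$. So $N(z_1)\le g^{-1/2}$ at some level $z_1$ with
$$z_0\le z_1\le z_0+C\theta g^{-1/2}\ln(2+m\sqrt g).$$

A shortest path from a maximizer of $\psi$ to $\{\psi\le z_1\}$ has at most $N(z_1)$ edges. By the Cauchy–Schwarz inequality along this path and (S7),
$$\max\psi-z_1\le C\theta N(z_1)\le C\theta/\sqrt g.$$
The same argument with $(z-\psi)_+$, integrating over $s<z$, bounds $z_0-\min\psi$. Finally, $\mu_i\in[c,C]$. ∎

### C. Proof of Theorem 2

Part 2 follows from Lemma 3 and (S6).

For part 1, use (S5) with $\mu$ from Lemma 1 and with $\mathbf x$ centered. By the symmetry of $c_{ij}$, we may replace $\mu_iP_{ij}$ in the double sum by $\mu_iP_{ij}-c_{ij}$. These differences sum to zero over $j$, so the double sum equals
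$$\sum_i\sum_{j\in N_i}(\mu_iP_{ij}-c_{ij})\big(x_j^2-(\mathbf B\mathbf x)_i^2\big).$$
Factoring the difference of squares bounds this by $C\theta\sqrt{\mathcal E(\mathbf x)}\,\|\mathbf x\|$.

Centering gives $\|\mathbf x\|^2\le CV_\mu(\mathbf x)\le CD(\mathbf x)\le C\mathcal E(\mathbf x)/g$. Therefore
$$\mathbb EV_\mu(\mathbf A\mathbf x)\le V_\mu(\mathbf x)-\big(c-C\theta/\sqrt g\big)\mathcal E(\mathbf x).$$
When $\theta/\sqrt g$ is small enough, the right side is at most $(1-cg)V_\mu(\mathbf x)$. Iterate, and use $cD\le V_\mu\le CD$. ∎

### D. Proof of Theorem 3

Choose $h_+,h_-\in\{1,\dots,d-1\}$ with $\rho_{h_+}/\rho_{h_-}=e^\theta$. The construction has two parameters, an integer $L\ge1$ and a large even integer $N$.

*Step 1: the skeleton.* By [12], there is a connected cubic bipartite multigraph $H$ on $N$ vertices whose second adjacency eigenvalue is at most $2\sqrt2$. Fix a vertex $o$. Let $o'$ be a farthest vertex on the same side, at distance $2R$. Counting the vertices of a ball gives $N/2\le3\cdot4^R$. For large $N$ this implies
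$$R-2\ge\tfrac12\ln N.\tag{S8}$$
Define the height $\chi(b):=\min\{\operatorname{dist}(b,o),\operatorname{dist}(b,o')\}$. By parity, the heights of adjacent vertices differ by exactly one.

*Step 2: the network.* Replace each edge of $H$ by a path $v_0,\dots,v_{4L+1}$, indexed from its lower end. Make $v_k$ fast if $k\equiv2,3\pmod4$, and slow otherwise. The vertices of $H$ and their path neighbors are then slow.

Every interior vertex has one fast and one slow neighbor on its path. The fast one lies ahead exactly when $k\equiv1,2\pmod4$. Attach $d-2$ leaves to each interior vertex. Choose their rates so that the vertex has $h_-$ fast neighbors in total if $k\equiv1,2\pmod4$, and $h_+$ otherwise. Attach $d-3$ slow leaves to each vertex of $H$.

Finally, take $d$ copies of this graph, and join the $d$ copies of each leaf into a clique. The resulting graph $G$ is simple, connected, and $d$-regular. It has at most $CNL$ nodes.

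*Step 3: the spectral gap of $G$.* For an edge $e$ of $H$, let $G_e$ consist of all copies of its path, with their leaves and cliques. It is connected and has at most $CL$ nodes. Each edge of $G$ lies in at most three of these subgraphs.

Given $\mathbf x$, let $\mathcal E_e$ be the sum of $|\nabla\mathbf x|^2$ over $G_e$. Then $(x_i-x_j)^2\le CL\mathcal E_e$ for all $i,j\in G_e$. Let $z$ be the mean of $\mathbf x$ over the vertices of $H$ in the first copy. The spectral gap of $H$ gives $\sum_{b\in H}(x_b-z)^2\le CL\sum_e\mathcal E_e$. Compare each node of $G_e$ with an end of $e$ in the first copy. This gives
$$D(\mathbf x)\le CL^2\sum_e\mathcal E_e+CL\sum_{b\in H}(x_b-z)^2\le CL^2\sum|\nabla\mathbf x|^2.$$
Hence $1-\lambda_2(\mathbf B)\ge c/L^2$.

Every node $i$ is within distance two of a triangle, so it lies on a closed walk of odd length at most seven. The value $2x_i$ is an alternating sum of the terms $x_u+x_v$ along this walk. The degree is bounded, so
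$$\|\mathbf x\|^2\le C\sum_{\text{edges }uv}(x_u+x_v)^2=Cd\,\mathbf x^\top(\mathbf I+\mathbf B)\mathbf x.$$
Thus $1+\lambda_m(\mathbf B)\ge c$. Altogether, $1-\zeta\ge c_1^2/L^2$ for a constant $c_1>0$.

*Step 4: the stationary weights.* We construct symmetric edge weights $\xi_{ij}$ such that $\xi_{ij}/P_{ij}$ is independent of $j\in N_i$.

On a path with lower end $b$, give the first edge weight $e^{-2\theta L\chi(b)}$. On passing $v_k$, multiply the weight by $P_{v_kv_{k+1}}/P_{v_kv_{k-1}}$. This factor is $\rho_{h_-}$ for $k\equiv1,2\pmod4$, and $1/\rho_{h_+}$ otherwise. Four consecutive factors have product $e^{-2\theta}$, so the last edge has weight $e^{-2\theta L(\chi(b)+1)}$.

All path edges at a vertex of $H$ therefore have the same weight. This is what is required there, because all neighbors of that vertex are slow. The weight of an edge to a leaf is determined by the row of its parent. The weights of the clique edges are then determined by the row of the leaf, and they agree between copies.

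So $\mathbf P$ is reversible with respect to $\hat\pi_i:=\xi_{ij}/P_{ij}$. Within $G_e$, all $\xi_{ij}$ and $\hat\pi_i$ lie between $ce^{-2\theta L(\chi(b)+1)}$ and $Ce^{-2\theta L\chi(b)}$, where $b$ is the lower end of $e$. The midpoint of a shortest path in $H$ from $o$ to $o'$ has height $R$. Hence
$$\pi_{\max}/\pi_{\min}\ge ce^{2\theta LR}\ge cN^{\theta L}.$$

*Step 5: a slow mode.* Put $x_b=1$ at vertices of $H$ within distance $R-1$ of $o$, and $x_b=0$ at the others. Interpolate linearly along paths, give each leaf the value of its parent, and use the same values in all copies.

The function varies only on paths whose ends have distances $R-1$ and $R$ from $o$. These distances are also their heights, because $\operatorname{dist}(o,o')=2R$. Thus
$$\sum_{\text{edges }ij}\xi_{ij}(x_i-x_j)^2\le CNL^{-1}e^{-2\theta L(R-1)}.$$
The function equals $1$ on the paths at $o$ and $0$ on the paths at $o'$. So $V_{\hat\pi}(\mathbf x)\ge cLe^{-2\theta L}$.

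Let $\lambda$ be the second largest eigenvalue of $\mathbf P$. If $\theta L\ge2$, the variational principle and (S8) give
$$1-\lambda\le CL^{-2}Ne^{-2\theta L(R-2)}\le CL^{-2}N^{1-\theta L}\le CL^{-2}N^{-\theta L/2}.$$

*Step 6: the parameters.* Take $L=\lfloor c_1/\sqrt g\rfloor$, and let $N$ be the largest even integer for which $G$ has at most $M$ nodes. Take the constant in the hypotheses large enough. Since $\theta$ is bounded, $g$ is then small and $L\ge c/\sqrt g$. We also have $\theta L\ge2$, $N\ge cM\sqrt g\ge(M\sqrt g)^{1/2}$, and $\lambda>0$. Step 3 gives Assumption 1. Steps 4 and 5, together with (S4), give the two bounds. ∎

**Proof of Corollary 1.** A connected non-bipartite $d$-regular graph has $1-\zeta\ge c/m^2$. This standard bound follows as in Step 3, using paths and odd closed walks of length $O(m)$. For the upper bounds, apply Theorem 2 with $g=c/M^2$. For the lower bound, apply Theorem 3 with $g=C^2/M^2$ and $M$ large. Theorem 1 identifies the rules with $\theta=0$. ∎

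## III. Proofs of the Theorems in Section V

In this section the constants may also depend on $p$, $q$, and the probability of being fast.

### A. Key Lemmas

**Lemma 4.** *If there are two disjoint traps of depth $\Lambda$, then $\tau\ge e^\Lambda/(8m)$.*

*Proof.* One of the traps, with center $u$, has stationary mass at most $1/2$. The expected exit time from it is at least $\sum_{T\ge0}(1-Te^{-\Lambda})_+\ge e^\Lambda/2$.

Let $H_{uj}$ be the expected hitting time of $j$ from $u$, with $H_{uu}=0$. For a finite irreducible chain, Kemeny's identity [11] states that
$$\sum_j\pi_jH_{uj}=\sum_{\lambda\ne1}\frac1{1-\lambda},$$
where eigenvalues are counted with multiplicity. The left side is at least $e^\Lambda/4$. So some $\lambda\ne1$ has $1-|\lambda|\le|1-\lambda|\le4me^{-\Lambda}$. Apply (S4). ∎

Now assign rates in $\{p,q\}$ to $\mathbb Z$, and consider the chain (3) with $N_i=\{i\pm1,i\pm2\}$. For a finite interval $J$, let $\pi^J$ be the stationary distribution of the chain in which jumps out of $J$ are replaced by staying put. Its values at adjacent nodes are within a constant factor.

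For $b-a\ge3$, define
$$R_+(a,b):=\sum_{x\in\{a-1,a\}}\mathbb P_x\big(\text{after time }0,\text{ the chain visits }[b,\infty)\text{ before }(-\infty,a]\big).$$
Define $R_-(a,b)$ symmetrically, with starting points $b,b+1$ and the two half-lines exchanged. Put
$$\Phi(a,b):=\ln\frac{R_+(a,b)}{R_-(a,b)},$$
and put $\Phi(a,b):=0$ for $0\le b-a\le2$. The quantity $\Phi(a,b)$ depends only on the rates in $[a-3,b+3]$. Reversing the order of those rates changes its sign.

**Lemma 5.** *There are constants $K,K'$ such that the following hold for all rate sequences.*

1. *If $J\supseteq[a-1,b+1]$, then $|\Phi(a,b)-\ln(\pi_b^J/\pi_a^J)|\le K$. In particular, $|\Phi(a,b)|\le C(1+b-a)$.*
2. *If $x_0\le\dots\le x_r$, then $\big|\Phi(x_0,x_r)-\sum_{i=1}^r\Phi(x_{i-1},x_i)\big|\le(r+1)K$.*
3. *Suppose that the rates are changed only in $[a-3,b+3]$, and that $x\le a-7$ and $y\ge b+7$. Then the changes in $\Phi(x,y)$ and $\Phi(a,b)$ differ by at most $K'$. Moreover, changing a single rate changes any $\Phi(x,y)$ by at most $K'$.*

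*Proof.* Part 1 is clear for $b-a\le2$. Otherwise, run the chain on $J$ in stationarity. Its left-to-right and right-to-left crossings of $(a,b)$ alternate, so they occur at equal rates.

The first rate is the sum defining $R_+$, with the term for $x$ weighted by $\pi_x^J$. Cancelling jumps out of $J$ does not alter those probabilities. This rate is therefore within a constant factor of $\pi_a^JR_+$. Likewise, the second is within a constant factor of $\pi_b^JR_-$. This proves part 1. Part 2 follows by telescoping in one large interval $J$.

For part 3, split $[x,y]$ at $a-7,a,b,b+7$. The two outer pieces are unchanged, and the two pieces of length seven contribute bounded amounts. For a single rate at $z$, split at $z-4$ and $z+4$, truncated to $[x,y]$. ∎

**Lemma 6.** *Make the nodes congruent to $2,4,5$ modulo $6$ fast, and the others slow. Then $\Phi(0,\ell)\to+\infty$ as $\ell\to\infty$.*

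*Proof.* We show that the chain has positive velocity. The residues $0,3$ have three fast neighbors, the residues $1,4$ have two, and the residues $2,5$ have one.

In the stationary chain on residues, let $\nu_i$ be the flow from $i$ to any one slow neighbor. Put $Y_i:=\nu_i+\nu_{i+3}$ for $i=0,1,2$. The residues $0$ and $3$ receive the same inflow, as do $2$ and $5$. Hence $\nu_0=\nu_3$ and $\nu_2=\nu_5$. The balance equations give
$$\begin{aligned}(1+3\rho_3)Y_0&=2Y_1+2Y_2,\\(2+2\rho_2)Y_1&=(1+\rho_3)Y_0+(1+\rho_1)Y_2,\\(3+\rho_1)Y_2&=2\rho_3Y_0+2\rho_2Y_1.\end{aligned}$$

The velocity $v$ is the sum of the flows times their displacements. For $i=0,\dots,5$, the coefficient of $\nu_i$ in this sum is
$$1-\rho_3,\quad1-\rho_2,\quad2(\rho_1-1),\quad2(\rho_3-1),\quad1-\rho_2,\quad1-\rho_1.$$
Using the second balance equation and then the first, we obtain
$$v=\tfrac12(\rho_3-1)Y_0+(1-\rho_2)Y_1+\tfrac12(\rho_1-1)Y_2=2Y_1-Y_0-Y_2=3(\rho_3Y_0-Y_2).$$
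The first and third equations give $(3+\rho_1+2\rho_2)Y_2=(2\rho_3+\rho_2+3\rho_2\rho_3)Y_0$. Therefore
$$v=\frac{3\rho_3Y_0}{3+\rho_1+2\rho_2}\left[(\rho_1-\rho_2)-\Big(\frac{\rho_2}{\rho_3}-1\Big)\right].$$

Let $\Gamma(z):=\frac12\int_0^1\!\int_0^1(u-u')^2(1-zu)(1-zu')\,du\,du'$. By (S3), the bracket equals
$$\frac{\Delta^2}{pF_1F_2^2}\big(qF_2\Gamma(p)-pF_1\Gamma(q)\big).$$
Clearly $\Gamma(p)>\Gamma(q)>0$. By (S2),
$$qF_2-pF_1=\Delta\int_0^1(1-pu)(1-qu)\big(1-(p+q)u\big)\,du\ge\Delta\int_0^1(1-pu)(1-qu)(1-2u)\,du\ge0.$$
The last inequality holds because $(1-pu)(1-qu)$ is decreasing. Hence $v>0$.

By the ergodic theorem, the chain $X_k$ tends to $+\infty$ almost surely. So $\inf_k(X_k-X_0)$ is almost surely finite for each of the six starting residues, and $R_-(0,\ell)\to0$.

From a sufficiently large starting point, the chain never visits $(-\infty,0]$ with probability at least $1/2$. It moves directly from $0$ to that point with positive probability. Hence $R_+(0,\ell)\ge c$. ∎

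For an arc $I=[x-3,y+3]$ of the ring, write $Z(I):=\Phi(x,y)$.

**Lemma 7.** *Let the arc $I'$ immediately follow the arc $I$, and let them be disjoint. If $Z(I)>s$ and $Z(I')<-s$, then $I\cup I'$ contains a trap of depth $s-C$.*

*Proof.* Write $I=[x-3,y+3]$ and $I'=[x'-3,y'+3]$, so that $x'=y+7$. Let $J:=[x-1,y'+1]$. By Lemma 5,
$$\pi_z^J/\pi_y^J\le Ce^{-s}\qquad\text{for }z\in\{x-1,x,y',y'+1\}.$$
By stationarity, this ratio bounds the probability that the chain on $J$, started at $y$, is at $z$ at any given time. That chain agrees with the chain on the ring until it leaves $(x,y')$. It can leave only to one of these four points. A union bound over the points and times finishes the proof. ∎

### B. Proof of Theorem 4

Fix a multiple $\ell$ of $6$ such that $\Phi(0,\ell)\ge K+K'+1$ for the periodic sequence of Lemma 6.

*Parts 2 and 3.* By Lemma 5, the periodic sequence satisfies $\Phi(0,y)\ge cy-C$. Take four consecutive arcs of $\lfloor m/4\rfloor$ nodes. Fill them alternately with a segment of this sequence starting at index $-3$ and with its reversal. Lemmas 7 and 4 give part 2.

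On the grid $\mathbb Z_r\times\mathbb Z_r$, the map $(i,j)\mapsto i+2j$ sends the four neighbors of each node bijectively to the four neighbors of its image in the ring lattice $\mathbb Z_r$. Give each node the rate of its image. The chain on the grid then projects to the chain on the ring, so preimages of traps are traps of the same depth. Lemma 4 gives part 3.

*Part 1, lower bound.* Choose $k_*$ so that $k_*$ independent trials of success probability $1/5$ give at least two successes with probability at least $1-\varepsilon/2$. Take $2k_*$ consecutive disjoint arcs of $\lfloor m/(2k_*)\rfloor$ nodes. Their values $Z(I)$ are independent and symmetric about zero.

We bound the concentration of $Z(I)$ by Erdős's antichain argument [13]. Let $\mathsf w$ be the word formed by the periodic rates on $[-3,\ell+3]$. It differs from its reversal, since $\Phi(0,\ell)\ne0$. Place at least $cm/k_*$ disjoint windows of length $\ell+7$ in $I$, at distance at least ten from its ends.

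Call a window *active* if it shows $\mathsf w$ or the reversal of $\mathsf w$. With probability $1-o(1)$, the number $A$ of active windows is at least $cm/k_*$. Condition on the set of active windows and on all rates outside them. Their orientations are then independent fair bits.

By Lemma 5, turning one reversed word into $\mathsf w$ increases $Z(I)$ by at least $2\Phi(0,\ell)-K'\ge1$, whatever the other bits are. So the bit vectors for which $Z(I)$ lies in a given half-open unit interval form an antichain. By Sperner's theorem, their probability is at most $2^{-A}\binom A{\lfloor A/2\rfloor}\le A^{-1/2}$. Consequently,
$$\mathbb P(|Z(I)|\le s)\le C(s+1)\sqrt{k_*/m}+o(1).$$

Take $s=\delta\sqrt m$, with $\delta>0$ small enough that this is at most $1/10$ for large $m$. Group the arcs into $k_*$ consecutive pairs. Independently, each pair satisfies the hypothesis of Lemma 7 with probability at least $0.45^2>1/5$. With probability at least $1-\varepsilon/2$, there are thus two disjoint traps of depth $\delta\sqrt m-C$. Lemma 4 gives the lower bound on $\tau$.

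*Part 1, upper bound.* Extend the rates periodically to $\mathbb Z$. Let $J:=[0,m-1]$ and $Q:=\pi^J_{\max}/\pi^J_{\min}$. The chains on $J$ and on the ring differ only in transitions within $\partial:=\{0,1,m-2,m-1\}$.

For $x\in\partial$ and $j\notin\partial$, let $G(x,j)$ be the expected number of visits to $j$, starting from $x$, before returning to $\partial$. It is the same for both chains. Decomposing at the last visit to $\partial$ gives
$$\pi_j=\sum_{x\in\partial}\pi_xG(x,j),\qquad\pi_j^J=\sum_{x\in\partial}\pi_x^JG(x,j).$$
The second identity shows that $\sum_xG(x,j)\in[1/Q,Q]$. On the ring, the four values $\pi_x$ are within a constant factor, so $\pi_{\max}/\pi_{\min}\le CQ^2$. By (S6) and Lemma 5,
$$\ln\tau\le C\ln m+4\max_{3\le k\le m-4}|\Phi(3,k)|.\tag{S9}$$

The variable $\Phi(3,m-4)$ has mean zero by symmetry. Each of the $m$ independent rates changes it by at most $K'$. By the Efron–Stein inequality, its variance is at most $Cm$.

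Consider the event that $k$ is the first index with $\Phi(3,k)>s$, and put $k':=\min\{k+7,m-4\}$. The variable $\Phi(k',m-4)$ is symmetric and independent of this event. When it is nonnegative, Lemma 5 gives $\Phi(3,m-4)>s-C$. Summing over $k$ and using Chebyshev's inequality, we obtain for $s>C$
$$\mathbb P\Big(\max_k\Phi(3,k)>s\Big)\le2\,\mathbb P\big(\Phi(3,m-4)>s-C\big)\le\frac{Cm}{(s-C)^2}.$$
The same holds for $-\Phi$. Take $s$ to be a sufficiently large multiple of $\sqrt m$. Then (S9) gives $\tau\le e^{C\sqrt m}$ with probability at least $1-\varepsilon/2$. ∎

### C. Proof of Theorem 5

Let $\delta_i^k:=\mathbb E\|\mathbf w_i^k-\tilde{\mathbf w}_i^k\|^2$. The random choices of a round are independent of the current models. Jensen's inequality, applied to each coordinate, gives
$$\mathbb E\|\overline{\mathbf v}_i^k-\tilde{\overline{\mathbf v}}_i^k\|^2\le(\mathbf P_k\boldsymbol\delta^k)_i,$$
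where $\mathbf P_k=\mathbf P$ in a communication round and $\mathbf P_k=\mathbf I$ otherwise.

A gradient step of size at most $2/\alpha$ on a convex function with $\alpha$-Lipschitz gradient is nonexpansive. Hence $\delta_i^{k+1}\le(\mathbf P_k\boldsymbol\delta^k)_i$ for $i\in U$. At any other node, the difference between the losses adds at most $2$ to the distance. Minkowski's inequality and induction then give $\delta_i^k\le4k^2$ for all $i$.

Let $e_i^k$ be the probability that the chain started at $i$ visits the complement of $U$ by time $k$. It is nondecreasing in $k$ and equals $1$ outside $U$. On $U$ it satisfies $e_i^{k+1}=(\mathbf P\mathbf e^k)_i$. Induction gives $\delta_i^k\le4T^2e_i^k$ for $k\le T$. Since $e_u^T\le Te^{-\Lambda}$, the first claim follows.

For the second claim, let $\mathbf b_i=0$ on $U$, and let $\mathbf b_i$ be one fixed unit vector elsewhere. Then $\|\mathbf w^*\|\ge1/2$. Compare with $\tilde f_i(\mathbf w)=\frac12\|\mathbf w\|^2$, for which all iterates are zero. For $T\le e^{\Lambda/3}/4$, the first claim gives $\mathbb E\|\mathbf w_u^T\|^2\le1/16$. Therefore $\mathbb E\|\mathbf w_u^T-\mathbf w^*\|\ge1/4$. ∎
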